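\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\BV}[1]{\lVert #1\rVert_{\mathrm{BV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Finite-Sample Inference for Stationary Points\\ via Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Warping a fixed template by a diffeomorphism gives a regression model whose peaks and troughs can be estimated jointly. Price, Pati and Ning obtained a finite-sample confidence bound and a normal approximation for its maximum likelihood estimator from Spokoiny's general theory, which rests on generic chaining. We give a direct proof. One integration by parts bounds the random part of the likelihood, at all parameters at once, by a single random variable, whose tail follows from L\'evy's reflection inequality. The confidence bound then takes one line, and the normal approximation follows from the score equation. No nets, chaining, peeling or bracketing are used. The constants are explicit, and the confidence radius sheds a factor of order $p^{3/2}\ln p$ in the dimension $p$. We also repair a two-to-one labelling of the model that makes the original sample size condition impossible to meet.
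\end{abstract}

\section{Introduction}

The shape of a regression curve is often summarized by the places where it turns. When there are several turning points, a statement about their relative positions needs a joint measure of uncertainty. \citet{PPN}, henceforth PPN, address this need with the model
\begin{equation}\label{eq:model}
Y_i=g(\gamma_{\beta^*}(X_i))+\sigma e_i,\qquad i=1,\dots,n .
\end{equation}
Here $g$ is a template with known stationary points, and $\gamma_\beta$ is an increasing bijection of $[0,1]$, indexed by $\beta\in\R^p$ as in \citet{Dasgupta}. Their main result has two parts. The maximum likelihood estimator (MLE) lies in a small ellipsoid around $\beta^*$ with prescribed probability (their Theorem~2), and there it is close to a linear function of the score (their Theorem~3). Results for growing $p$ and for the stationary points follow from these.

PPN prove both parts by checking the conditions of \citet{Spok12}. That theory encloses the log-likelihood between two quadratic processes and controls the errors by generic chaining. It applies very widely, but a complete proof along this route must include all of that machinery. The textbook route to root-$n$ rates is lighter, though it still combines an entropy bound with a decomposition of the parameter space into shells \citep{vdVW,vdG}. Exponential bounds specific to nonlinear regression go back to \citet{Rao} and \citet{SD}.

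Other approaches avoid empirical process theory by working locally. \citet{Kuchi} uses a fixed point theorem to produce a root of the score equation near the truth. For a non-concave likelihood, that root need not be the MLE. \citet{Spok23} enlarges the parameter space to make the noise term linear, and assumes a warm start. Neither argument locates the global maximizer in \eqref{eq:model}.

We use the fact that the covariate is one-dimensional. The total variation of $g\circ\gamma_\beta-g\circ\gamma_{\beta^*}$ is at most a constant times $\|\beta-\beta^*\|$, whatever the value of $p$. After integration by parts, the random part of the log-likelihood ratio is therefore at most a constant times $\sqrt n\,Z\|\beta-\beta^*\|$, where the random variable $Z$ does not involve $\beta$. The deterministic part decreases like $-n\|\beta-\beta^*\|^2$. Comparing the two locates the MLE.

The tools are classical. Bounding a sampling error by total variation times discrepancy is the inequality of \citet{Koksma}. Our closest precedent is \citet{BS}, who derive limit theorems for M-estimators through the Kolmogorov--Smirnov distance. Noise is also paired with total variation in the denoising literature \citep{HR}. Comparing the likelihood at the estimator and at the truth is the usual basic inequality \citep{vdG}, and finite-sample expansions by linearizing the score appear in \citet{Spok17}. Our contribution is to show that these tools give the whole likelihood theory of PPN, with better dependence on $p$.

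Two points in the original statement need care. First, PPN's parameter set lists almost every curve twice. Their curvature constant is then not positive, so their confidence bound holds only vacuously. We prove it for a class of parameter sets that includes theirs, and also sets describing the same curves on which the constant is positive. Second, PPN leave several constants unspecified, and we supply values. The one in the confidence bound depends only on $g$ and $\sigma$.

Section~\ref{sec:model} describes the model and its parameter sets. Section~\ref{sec:theory} states the results and derives the confidence bound from three short lemmas. Section~\ref{sec:conclusion} concludes. The remaining proofs are in the Supplementary Materials at the end. No result of PPN or of \citet{Spok12} is used.

\section{Stationary Point Constrained Regression}\label{sec:model}

We fix the model in Section~\ref{sec:setup} and examine its parameterization in Section~\ref{sec:param}.

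\subsection{Model Setup}\label{sec:setup}

In \eqref{eq:model}, the $X_i$ are i.i.d.\ with law $P$ on $[0,1]$, and the $e_i$ are i.i.d.\ standard normal and independent of the $X_i$. We write $Ph=\int h\,dP$. The template has exactly $M$ stationary points $b_1<\dots<b_M$ in $(0,1)$, each a strict local extremum. Put
\[
f_\beta=g\circ\gamma_\beta,\qquad h_\beta=(f_\beta-f_{\beta^*})/\sigma .
\]
The log-likelihood $L$ and the Kullback--Leibler divergence $\K$ for one observation satisfy
\begin{equation}\label{eq:lik}
L(\beta)-L(\beta^*)=\sum_{i=1}^n\Big(e_ih_\beta(X_i)-\tfrac12h_\beta(X_i)^2\Big),
\qquad \K(\beta)=\tfrac12Ph_\beta^2 .
\end{equation}

\subsection{Parameterizing $\gamma$}\label{sec:param}

Let $\psi_j(t)=\sqrt2\cos(j\pi t)$ and $v_\beta=\sum_{j\le p}\beta_j\psi_j$. For every $\beta\in\R^p$ define
\[
q_\beta=\cos\|\beta\|+\frac{\sin\|\beta\|}{\|\beta\|}\,v_\beta,
\qquad \gamma_\beta(t)=\int_0^tq_\beta(s)^2\,ds,
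\]
with $q_0=1$. Since $q_\beta$ is a trigonometric polynomial of unit $L^2[0,1]$ norm, $\gamma_\beta$ is a smooth increasing bijection of $[0,1]$. PPN work on $\Theta=\{0<\|\beta\|<\pi\}$.

For a unit vector $w$ and any real $s$,
\begin{equation}\label{eq:period}
q_{sw}=\cos s+(\sin s)\,v_w,\qquad\text{and hence}\qquad f_{(s-\pi)w}=f_{sw}.
\end{equation}
Each $\beta\in\Theta$ thus has a \emph{twin} $\beta^\dagger=\beta-\pi\beta/\|\beta\|\in\Theta$ that gives the same curve. This contradicts Lemma~S.1 of PPN, and no data can separate $\beta^*$ from its twin. We therefore allow duplicate labels to be discarded.

\begin{definition}[Admissible Sets]
A set $\cB\subseteq\{\|\beta\|\le\pi\}$ is \emph{admissible} if $\beta^*\in\cB$, the set $\cB\cup\{0\}$ is convex, and $\cB$ contains $\beta$ or $\beta^\dagger$ for each $\beta\in\Theta$.
\end{definition}

The set $\Theta$ is admissible. So are the following compact sets, which omit the twin of $\beta^*$:
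\[
\cB_0=\{\|\beta\|\le\pi/2\}\ \text{ if }\|\beta^*\|<\pi/2,
\qquad
\cB_1=\{\|\beta\|\le\pi,\ \beta^T\beta^*\ge0\}\ \text{ for any }\beta^*\in\Theta .
\]
The practical choice is $\cB_0$. Indeed, if $\gamma_{\beta^*}'>0$ everywhere, then $\cos\|\beta^*\|=\int_0^1q_{\beta^*}\ne0$, so one of the two labels of the true curve has norm below $\pi/2$.

From now on $\cB$ is any admissible set, and $\hat\beta$ is any measurable maximizer of $L$ over $\cB$. If $\cB$ is not compact, statements about $\hat\beta$ refer to outcomes where the maximum is attained.

\section{Non-Asymptotic Analysis}\label{sec:theory}

We work under the three assumptions of PPN. Their additional requirement $g\ne f_{\beta^*}$ is not needed.

\begin{assumption}[Correct Specification]\label{as:1}
Model \eqref{eq:model} holds with $\beta^*\in\Theta$, a fixed $\sigma>0$, and a fixed template $g\in C^3[0,1]$.
\end{assumption}

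\begin{assumption}[Positivity of the Design]\label{as:2}
The law $P$ has support $[0,1]$ and does not depend on $g$ or $\beta^*$.
\end{assumption}

\begin{assumption}[Nonsingular Information]\label{as:3}
The matrix $V^2=P(\nabla h_{\beta^*}\nabla h_{\beta^*}^T)$ is positive definite.
\end{assumption}

Here $\nabla$ and the directional derivative $\partial_a=a^T\nabla$ act on $\beta$, while a prime denotes differentiation on $[0,1]$. The matrix $V^2$ is the Fisher information, $V$ is its positive square root, and $\lmin,\lmax$ are the extreme eigenvalues of $V^2$. For $h\in C^1[0,1]$ let $\BV h=|h(1)|+\int_0^1|h'|$. Our constants are
\[
A=\frac{2\BV{g'}}{\sigma},\qquad B=\frac{4(\BV{g'}+\BV{g''})}{\sigma}.
\]
The noise and the design enter through
\[
G(h)=n^{-1/2}\sum_{i=1}^ne_ih(X_i),\qquad
\nu(h)=n^{-1/2}\sum_{i=1}^n\big(h(X_i)-Ph\big).
\]
With $\mathbf 1_t$ the indicator of $[0,t]$, we set
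\[
Z=\max\Big(\sup_{0\le t\le1}|G(\mathbf 1_t)|,\ \tfrac12\sup_{0\le t\le1}|\nu(\mathbf 1_t)|\Big).
\]

\subsection{Finite Sample Theory for $\beta$}

Let $\Theta(u)=\{\beta\in\cB:\|V(\beta-\beta^*)\|\le u\}$ and fix any $u_0>0$. Following PPN, define
\[
\lmin(u_0)=\inf_{\beta\in\Theta(u_0)}\lmin\big(\nabla^2\K(\beta)\big),\qquad
\kappa(u_0)=\inf_{\beta\in\cB\setminus\Theta(u_0)}\K(\beta),
\]
with $\inf\emptyset=\infty$, and
\[
b=\min\Big(\frac{\lmin(u_0)}{2\lmax},\ \frac{\kappa(u_0)}{4\pi^2\lmax}\Big).
\]
Since $\nabla^2\K(\beta^*)=V^2$, we have $b\le1/2$. PPN's sample size condition involves
\[
v_0=\max\Big(1,\frac{Cp\ln p}{\sigma\sqrt{\lmin}}\Big),
\]
where $C$ is an unspecified constant such that $\|\nabla f_\beta(x)\|\le Cp\ln p$. We take
\[
C=\sigma A(1+A),
\]
which has this property for all $p\ge2$ by Lemma~\ref{lem:bv} below.

\begin{theorem}[Confidence Bound]\label{thm:conf}
Under Assumptions~\ref{as:1}--\ref{as:3}, if $b>0$, then
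\begin{equation}\label{eq:path}
\|V(\hat\beta-\beta^*)\|\le\frac{A(1+A)}{b\sqrt{n\lmin}}\,Z,
\qquad\text{where}\quad \Prob(Z>z)\le8e^{-z^2/2}\quad(z\ge0).
\end{equation}
In particular, let $p\ge2$, $u>0$ and $0<\alpha<1$. Then $\Prob(\hat\beta\notin\Theta(u))<\alpha$ whenever
\begin{equation}\label{eq:size}
n^{1/2}ub\ge6v_0\sqrt{-\ln\alpha+2p}.
\end{equation}
\end{theorem}

The last assertion is Theorem~2 of PPN, without their restriction $u\le u_0$. Bound \eqref{eq:path} replaces the factor $6p\ln p\sqrt{-\ln\alpha+2p}$ in their radius by $\sqrt{2\ln(8/\alpha)}$, so the dimension enters only through $b$ and $\lmin$. It also shows that any other value $C>0$ works once $Cp\ln p\ge\sigma A(1+A)$. Section~\ref{sec:constants} compares the constants in more detail. The next result says when \eqref{eq:size} can be met.

\begin{proposition}\label{prop:b}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. If $\cB=\Theta$, then $b\le0$. If $\cB$ is compact and omits the twin of $\beta^*$, then $b>0$ whenever $\nabla^2\K$ is positive definite on $\Theta(u_0)$, as it is for all small $u_0$.
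\end{proposition}

For the normal approximation, PPN rescale the information by two multiples of $u$, written $\rho(u)$ and $\delta(u)$. We take
\[
\rho(u)=\delta(u)=\frac{6(A^2+B)}{\lmin}\,u,\qquad \epsilon=\rho(u)+\delta(u).
\]
For $|s|<1$, put $F_s=(1-s)V^2$ and $\xi_s=(nF_s)^{-1/2}\nabla L(\beta^*)$. The standardized score $\xi=\xi_0$ has mean zero and identity covariance, and $\xi_s=\xi/\sqrt{1-s}$.

\begin{theorem}[Normal Approximation]\label{thm:normal}
Under Assumptions~\ref{as:1}--\ref{as:3}, suppose $\epsilon<1$ and define
\[
W=\tfrac12\rho(u)(Z+\|\xi\|),\qquad
\Delta_\epsilon(u)=\frac{\big((1-\epsilon)W+\epsilon\|\xi\|\big)^2}{2(1-\epsilon)} .
\]
On the event $\{\hat\beta\in\Theta(u)\}$,
\begin{equation}\label{eq:fisher}
\big\|\sqrt n\,V(\hat\beta-\beta^*)-\xi\big\|\le W
\quad\text{and}\quad
\big\|\sqrt{nF_\epsilon}\,(\hat\beta-\beta^*)-\xi_\epsilon\big\|^2\le2\Delta_\epsilon(u).
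\end{equation}
Moreover,
\begin{equation}\label{eq:spread}
\Delta_\epsilon(u)\le\tfrac14\rho(u)Z^2+\tfrac12\big(\|\xi_\epsilon\|^2-\|\xi_{-\epsilon}\|^2\big).
\end{equation}
All of this remains true for any other choice of $\delta(u)\ge0$ with $\epsilon<1$.
\end{theorem}

This gives Theorem~3 of PPN, which is stated on the smaller event
\[
C_\epsilon(\sqrt n\,u)=\{\hat\beta\in\Theta(u),\ \|\xi_{-\epsilon}\|\le\sqrt n\,u\}.
\]
Their error is the last term of \eqref{eq:spread} plus two random terms, each bounded with probability $1-\alpha$ by $\rho(u)(1+\sqrt{-\ln\alpha+2p})^2$. In their place we have $\rho(u)Z^2/4$, which with the same probability obeys the smaller bound $\frac12\rho(u)\ln(8/\alpha)$.

The growing parameter case, Theorem~4 of PPN, needs only parts (i) and (ii) of their Assumption~5.

\begin{theorem}[Growing Dimension]\label{thm:grow}
Let $p=p(n)\to\infty$, and let Assumptions~\ref{as:1}--\ref{as:3} hold for each $p$. Suppose that $u=u_p>0$ and $\alpha=\alpha_p\to0$ satisfy \eqref{eq:size}, and that $\rho(u)(1+\sqrt{-\ln\alpha+2p})\to0$. Then for large $n$ the bounds \eqref{eq:fisher} hold on $C_\epsilon(\sqrt n\,u)$, and
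\[
\Prob(\hat\beta\notin\Theta(u))\le\alpha\to0,\qquad
\Prob\big(C_\epsilon(\sqrt n\,u)\big)\to1,\qquad
\E\Delta_\epsilon(u)\to0 .
\]
\end{theorem}

\subsection{Finite Sample Bounds for the Stationary Points}

The turning points of $f_\beta$ are $\Phi(\beta)=(\gamma_\beta^{-1}(b_1),\dots,\gamma_\beta^{-1}(b_M))$. As in PPN, estimating them requires one more condition.

\begin{assumption}[Positive Slope]\label{as:4}
The number $m=\min_t\gamma_{\beta^*}'(t)$ is positive.
\end{assumption}

\begin{theorem}[Stationary Points]\label{thm:sp}
Let Assumptions~\ref{as:1}--\ref{as:4} hold, with $b>0$ and $p\ge2$. Under \eqref{eq:size},
\[
\Prob\Big(\|\Phi(\hat\beta)-\Phi(\beta^*)\|\le\frac{2\sqrt M}{m\sqrt{\lmin}}\,u\Big)>1-\alpha .
\]
The map $\Phi$ is smooth near $\beta^*$. Let $J$ be its Jacobian at $\beta^*$. There is a finite $N$, independent of $n$ and $u$, such that for $\epsilon<1$, on $\{\hat\beta\in\Theta(u)\}$,
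\begin{equation}\label{eq:delta}
\big\|\sqrt n\big(\Phi(\hat\beta)-\Phi(\beta^*)\big)-JF_\epsilon^{-1/2}\xi_\epsilon\big\|
\le\sigma_1\sqrt{2\Delta_\epsilon(u)}+\frac{NZ^2}{\sqrt n},
\end{equation}
where $\sigma_1$ is the operator norm of $JF_\epsilon^{-1/2}$.
\end{theorem}

For fixed $p$ and $u$, the square of the right side is $2\sigma_1^2\Delta_\epsilon(u)+O_{\Prob}(n^{-1/2})$. This recovers Corollary~1 and Theorem~5 of PPN. They print $\sigma_1$ in place of $\sigma_1^2$, because their operator norm inequality omits a square. Taking $u=n^{-1/4}$ and applying the central limit theorem to $\xi$ gives the joint limit $\sqrt n(\Phi(\hat\beta)-\Phi(\beta^*))\Rightarrow\mathcal N(0,JV^{-2}J^T)$.

\subsection{Auxiliary Results}

The proofs rest on three lemmas, which hold under Assumptions~\ref{as:1}--\ref{as:3}. The first is the only uniform probabilistic estimate we need.

\begin{lemma}\label{lem:parts}
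For all $h\in C^1[0,1]$ simultaneously, $|G(h)|\le Z\BV h$ and $|\nu(h)|\le2Z\BV h$. Also, $\Prob(Z>z)\le8e^{-z^2/2}$ for $z\ge0$.
\end{lemma}

The second says that the model is smooth in the same norm, uniformly in $p$.

\begin{lemma}\label{lem:bv}
For $h,k\in C^1[0,1]$, we have $\sup|h|\le\BV h$ and $\BV{hk}\le\BV h\BV k$. For all $\beta,a,c\in\R^p$,
\[
\BV{\partial_ah_\beta}\le A\|a\|,\qquad
\BV{\partial_c\partial_ah_\beta}\le B\|a\|\|c\|,\qquad
\BV{h_\beta}\le A\min(1,\|\beta-\beta^*\|).
\]
\end{lemma}

The third records what admissibility provides. The argument for its first part is that of PPN.

\begin{lemma}\label{lem:basic}
If $b>0$, then $\K(\beta)\ge b\|V(\beta-\beta^*)\|^2$ on $\cB$. In all cases $\nabla L(\hat\beta)=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:conf}]
Let $h=h_{\hat\beta}$ and $r=\|V(\hat\beta-\beta^*)\|$, so that $\|\hat\beta-\beta^*\|\le r/\sqrt{\lmin}$. Since $L(\hat\beta)\ge L(\beta^*)$, identity \eqref{eq:lik} and the lemmas give
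\[
\sqrt n\,br^2\le\sqrt n\,\K(\hat\beta)\le G(h)-\tfrac12\nu(h^2)
\le Z\BV h\big(1+\BV h\big)\le\frac{A(1+A)}{\sqrt{\lmin}}\,Zr .
\]
This proves \eqref{eq:path}. Condition \eqref{eq:size} forces $b>0$, and under it $r>u$ implies
\[
Z>6p\ln p\,\sqrt{-\ln\alpha+2p}>\sqrt{2\ln(8/\alpha)} .
\]
By Lemma~\ref{lem:parts}, the probability that $r>u$ is therefore less than $\alpha$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the template-diffeomorphism model, the partial sums of the errors and the empirical distribution function of the design control the entire likelihood surface. This suffices for the confidence bound, the normal approximation, and their consequences for growing dimension and for the stationary points. The proofs of Theorems~\ref{thm:conf} and~\ref{thm:normal} apply unchanged to any continuous orthonormal basis orthogonal to the constants.

The method depends on the covariate being scalar. Like PPN, we treat the template as known and do not determine how fast $b$ and $\lmin$ decay with $p$. We have not considered the Bayesian extension in their appendix.

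\begin{thebibliography}{99}

\bibitem[Boos and Serfling(1980)]{BS}
Boos, D.~D. and Serfling, R.~J. (1980). A note on differentials and the CLT and LIL for statistical functions, with application to M-estimates. \emph{Ann. Statist.} 8, 618--624.

\bibitem[Chakraborty and Panaretos(2017)]{CP}
Chakraborty, A. and Panaretos, V.~M. (2017). Functional registration and local variations: identifiability, rank, and tuning. arXiv:1702.03556.

\bibitem[Dasgupta et~al.(2020)]{Dasgupta}
Dasgupta, S., Pati, D. and Srivastava, A. (2020). A two-step geometric framework for density modeling. \emph{Statistica Sinica} 30.

\bibitem[H\"utter and Rigollet(2016)]{HR}
H\"utter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. arXiv:1603.09388.

\bibitem[Koksma(1942)]{Koksma}
Koksma, J.~F. (1942). Een algemeene stelling uit de theorie der gelijkmatige verdeeling modulo 1. \emph{Mathematica B (Zutphen)} 11, 7--11.

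\bibitem[Kuchibhotla(2018)]{Kuchi}
Kuchibhotla, A.~K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

\bibitem[Prakasa Rao(1984)]{Rao}
Prakasa Rao, B.~L.~S. (1984). On the exponential rate of convergence of the least squares estimator in the nonlinear regression model with Gaussian errors. \emph{Statist. Probab. Lett.} 2, 139--142.

\bibitem[Price et~al.(2025)]{PPN}
Price, M., Pati, D. and Ning, N. (2025). Stationary point constrained inference via diffeomorphisms. arXiv:2512.08735.

\bibitem[Sieders and Dzhaparidze(1987)]{SD}
Sieders, A. and Dzhaparidze, K. (1987). A large deviation result for parameter estimators and its application to nonlinear regression analysis. \emph{Ann. Statist.} 15, 1031--1049.

\bibitem[Spokoiny(2012)]{Spok12}
Spokoiny, V. (2012). Parametric estimation. Finite sample theory. \emph{Ann. Statist.} 40, 2877--2909.

\bibitem[Spokoiny(2017)]{Spok17}
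Spokoiny, V. (2017). Penalized maximum likelihood estimation and effective dimension. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 53. arXiv:1205.0498.

\bibitem[Spokoiny(2023)]{Spok23}
Spokoiny, V. (2023). Estimation and inference for deep neuronal networks. arXiv:2305.08193.

\bibitem[van de Geer(2000)]{vdG}
van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.

\bibitem[van der Vaart and Wellner(1996)]{vdVW}
van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\end{thebibliography}

\appendix
\section{Supplementary Materials}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\subsection{Integration by Parts and Proof of Lemma~\ref{lem:parts}}

\begin{proof}
The first two inequalities follow by applying the linear functionals $G$ and $\nu$ to
\[
h=h(1)\mathbf 1_1-\int_0^1h'(t)\mathbf 1_t\,dt .
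\]

The tail bound is the standard argument by reflection and symmetrization. L\'evy's inequality states that the partial sums $U_j$ of independent symmetric variables satisfy $\Prob(\max_{j\le n}|U_j|>z)\le2\Prob(|U_n|>z)$ \citep[Proposition~A.1.2]{vdVW}. Let the $w_i$ be i.i.d.\ standard normals or i.i.d.\ uniform signs, independent of the design, and put
\[
S=\sup_t\Big|n^{-1/2}\sum_iw_i\mathbf 1_t(X_i)\Big| .
\]
Condition on the $X_i$ and sort them. Every sum in the supremum is then a partial sum of the $w_i$, so for $s\ge0$,
\[
\E e^{sS}\le2\,\E\exp\Big(s\Big|n^{-1/2}\sum_iw_i\Big|\Big)\le4e^{s^2/2}.
\]
With $w_i=e_i$, this handles $\sup_t|G(\mathbf 1_t)|$.

For $\nu$, let $(X_i')$ be an independent copy of the design. The differences $\mathbf 1_t(X_i)-\mathbf 1_t(X_i')$ have conditional means $\mathbf 1_t(X_i)-P\mathbf 1_t$ given the design. Their joint law is unchanged when the $i$th is multiplied by a random sign $w_i$. If $S'$ denotes $S$ computed from $(X_i')$, Jensen's inequality gives
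\[
\E\exp\Big(\frac s2\sup_t|\nu(\mathbf 1_t)|\Big)\le\E e^{s(S+S')/2}\le\E e^{sS}\le4e^{s^2/2}.
\]
Thus $\E e^{sZ}\le8e^{s^2/2}$. Markov's inequality with $s=z$ finishes the proof.
\end{proof}

\subsection{Bounding the Derivatives and Proof of Lemma~\ref{lem:bv}}

\begin{proof}
Put $\bar h(t)=|h(1)|+\int_t^1|h'|$, and define $\bar k$ likewise. Then $|h|\le\bar h\le\BV h$ and $|(hk)'|\le-(\bar h\bar k)'$. Integrating gives $\BV{hk}\le\BV h\BV k$. A change of variables also gives $\BV{h\circ\gamma_\beta}=\BV h$.

Next we view $q_\beta$ as a rotation of the constant function $1$. On the span of $1,\psi_1,\dots,\psi_p$ in $L^2[0,1]$, let $R_\beta\phi=\langle1,\phi\rangle v_\beta-\langle v_\beta,\phi\rangle1$. This operator is skew-symmetric, is linear in $\beta$, and has norm $\|\beta\|$. Since $R_\beta1=v_\beta$ and $R_\beta v_\beta=-\|\beta\|^21$, we have $q_\beta=e^{R_\beta}1$. The derivative of the matrix exponential is
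\[
\partial_ae^{R_\beta}=\int_0^1e^{sR_\beta}R_ae^{(1-s)R_\beta}\,ds .
\]
The exponentials are orthogonal, so this has norm at most $\|a\|$. By the same bound, the derivative of the integrand in direction $c$ has norm at most $s\|c\|\|a\|+(1-s)\|a\|\|c\|$. For unit vectors $a$ and $c$, the functions $q_\beta$, $\partial_aq_\beta$ and $\partial_c\partial_aq_\beta$ therefore all have $L^2$ norm at most $1$.

As $\gamma_\beta(1)=1$ for every $\beta$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:gamma}
\begin{aligned}
\BV{\partial_a\gamma_\beta}&=2\int_0^1|q_\beta\,\partial_aq_\beta|\le2,\\
\BV{\partial_c\partial_a\gamma_\beta}&=2\int_0^1|\partial_cq_\beta\,\partial_aq_\beta+q_\beta\,\partial_c\partial_aq_\beta|\le4 .
\end{aligned}
\end{equation}
The two derivative bounds now follow from the product inequality and
\[
\partial_af_\beta=(g'\circ\gamma_\beta)\,\partial_a\gamma_\beta,\qquad
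\partial_c\partial_af_\beta=(g''\circ\gamma_\beta)\,\partial_c\gamma_\beta\,\partial_a\gamma_\beta+(g'\circ\gamma_\beta)\,\partial_c\partial_a\gamma_\beta .
\]
Integrating the first bound from $\beta^*$ to $\beta$ gives $\BV{h_\beta}\le A\|\beta-\beta^*\|$. Finally, $h_\beta(1)=0$ and $\int|f_\beta'|=\int|g'|\le\BV{g'}$, so $\BV{h_\beta}\le A$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:basic} and Proposition~\ref{prop:b}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $\beta\in\cB$ and $d=\beta-\beta^*$. If $\beta\in\Theta(u_0)$, the segment from $\beta^*$ to $\beta$ lies in $\Theta(u_0)$, except possibly for the origin. Both $\K$ and $\nabla\K$ vanish at $\beta^*$, so Taylor's formula with integral remainder gives $\K(\beta)\ge\lmin(u_0)\|d\|^2/2$. Otherwise $\K(\beta)\ge\kappa(u_0)\ge\kappa(u_0)\|d\|^2/(4\pi^2)$. In either case $\K(\beta)\ge b\lmax\|d\|^2\ge b\|Vd\|^2$.

By admissibility, $L(\hat\beta)\ge L(\beta)$ for all $\beta\in\Theta$. This extends to $\|\beta\|\le\pi$ by continuity, and to all of $\R^p$ by \eqref{eq:period}. Hence $\nabla L(\hat\beta)=0$.
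\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:b}]
The set $\Theta$ contains the twin of $\beta^*$, where $\K$ vanishes. Lemma~\ref{lem:basic} then rules out $b>0$.

For the second claim, suppose $\|\beta\|\le\pi$ and $\K(\beta)=0$. Then $f_\beta=f_{\beta^*}$ by Assumption~\ref{as:2}. We recover the warp from the accumulated variation, as in \citet{CP}:
\[
\int_0^t|f_\beta'|=\int_0^{\gamma_\beta(t)}|g'| .
\]
Since $g'$ has finitely many zeros, $\gamma_\beta=\gamma_{\beta^*}$. Thus $(q_\beta-q_{\beta^*})(q_\beta+q_{\beta^*})=0$, and one of these trigonometric polynomials vanishes identically. Comparing coefficients and using $\sin\|\beta^*\|\ne0$, we get $\beta=s\beta^*/\|\beta^*\|$ with $s-\|\beta^*\|\in\pi\mathbb Z$. So $\beta$ is $\beta^*$ or its twin.

It follows that $\K$ is positive on the compact set $\{\beta\in\cB:\|V(\beta-\beta^*)\|\ge u_0\}$, whence $\kappa(u_0)>0$. Compactness of $\Theta(u_0)$ gives $\lmin(u_0)>0$. For small $u_0$, the Hessian condition holds by continuity and Assumption~\ref{as:3}.
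\end{proof}

\subsection{Proofs of Theorems~\ref{thm:normal}, \ref{thm:grow} and~\ref{thm:sp}}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Write $\rho=\rho(u)$, $d=\hat\beta-\beta^*$, $r=\|Vd\|\le u$ and $T=\sqrt n\,Vd$. For a unit vector $w$, let $a=V^{-1}w$ and
\[
h=h_{\hat\beta},\qquad l=\partial_dh_{\beta^*},\qquad
k=\partial_ah_{\hat\beta},\qquad k_*=\partial_ah_{\beta^*}.
\]
The definitions of $V$ and $\xi$ give
\[
Pk_*^2=1,\qquad Pl^2=r^2,\qquad \sqrt n\,P(lk_*)=w^TT,\qquad G(k_*)=w^T\xi .
\]
By \eqref{eq:lik}, the score equation $\partial_aL(\hat\beta)=0$ reads $G(k)-\nu(hk)-\sqrt n\,P(hk)=0$. Hence
\begin{equation}\label{eq:score}
w^T(T-\xi)=G(k-k_*)-\nu(hk)-\sqrt n\,P\big((h-l)k+l(k-k_*)\big).
\end{equation}
Put $\eta=Br/\lmin\le\rho/6<1$. Since $\|a\|\le1/\sqrt{\lmin}$ and $\|d\|\le r/\sqrt{\lmin}$, Lemma~\ref{lem:bv} and Taylor's formula give
\begin{equation}\label{eq:taylor}
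\BV{k-k_*}\le\eta,\qquad \BV{h-l}\le\eta r/2,\qquad \BV{hk}\le A^2r/\lmin .
\end{equation}
Also $P|k|\le1+\eta\le2$ and $P|l|\le r$. The last term of \eqref{eq:score} is therefore at most $2\eta\sqrt n\,r=2\eta\|T\|$ in absolute value. Apply Lemma~\ref{lem:parts} to the other two terms and maximize over $w$:
\[
\|T-\xi\|\le\frac{r}{\lmin}\Big((B+2A^2)Z+2B\|T\|\Big)
\le\frac\rho3(Z+\|T\|)\le\frac\rho3(Z+\|\xi\|)+\frac13\|T-\xi\| .
\]
So $\|T-\xi\|\le W$. The second bound in \eqref{eq:fisher} follows from the triangle inequality and
\[
\sqrt{nF_\epsilon}\,d-\xi_\epsilon=\frac{(1-\epsilon)(T-\xi)-\epsilon\xi}{\sqrt{1-\epsilon}} .
\]
Finally, convexity of the square and $\rho\le\epsilon<1$ give
\[
2\Delta_\epsilon(u)\le W^2+\frac{\epsilon\|\xi\|^2}{1-\epsilon},\qquad
W^2\le\frac{\rho^2}{2}\big(Z^2+\|\xi\|^2\big)\le\frac{\rho Z^2}{2}+\frac{\epsilon\|\xi\|^2}{1+\epsilon}.
\]
This is \eqref{eq:spread}, because $\frac{\epsilon}{1-\epsilon}+\frac{\epsilon}{1+\epsilon}=\frac1{1-\epsilon}-\frac1{1+\epsilon}$.
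\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grow}]
The hypothesis on $\rho$ gives $\epsilon^2p=4\rho(u)^2p\to0$, so Theorems~\ref{thm:conf} and~\ref{thm:normal} apply for large $n$. We have $\E\|\xi\|^2=p$, and $\E Z^2$ is bounded by an absolute constant. Hence $\E\Delta_\epsilon(u)=O(\epsilon^2p)\to0$.

Lemma~\ref{lem:bv} gives $\lmin\le A^2$, so $v_0\ge p\ln p$. By Markov's inequality, \eqref{eq:size} and $b\le1/2$,
\[
\Prob\big(\|\xi_{-\epsilon}\|>\sqrt n\,u\big)\le\frac{p}{nu^2}\le\frac{b^2}{72v_0^2}\to0 .
\]
Together with Theorem~\ref{thm:conf}, this shows that $\Prob(C_\epsilon(\sqrt n\,u))\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
For any $\beta$, let $t=\Phi_j(\beta)$ and $t^*=\Phi_j(\beta^*)$, so that $\gamma_\beta(t)=b_j=\gamma_{\beta^*}(t^*)$. By \eqref{eq:gamma},
\[
m|t-t^*|\le|\gamma_{\beta^*}(t)-\gamma_{\beta^*}(t^*)|
=|\gamma_{\beta^*}(t)-\gamma_\beta(t)|\le2\|\beta-\beta^*\| .
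\]
Theorem~\ref{thm:conf} now gives the first claim.

The map $(\beta,t)\mapsto\gamma_\beta(t)$ is smooth and $\gamma_{\beta^*}'>0$, so $\Phi$ is smooth near $\beta^*$ by the implicit function theorem. It is also bounded. There is thus a finite $N_0$ such that
\[
Q(d)=\Phi(\beta^*+d)-\Phi(\beta^*)-Jd
\quad\text{satisfies}\quad \|Q(d)\|\le N_0\|d\|^2\quad\text{for all }d .
\]
With $d=\hat\beta-\beta^*$, the vector on the left of \eqref{eq:delta} equals
\[
JF_\epsilon^{-1/2}\big(\sqrt{nF_\epsilon}\,d-\xi_\epsilon\big)+\sqrt n\,Q(d).
\]
Bound the first term by \eqref{eq:fisher} and the second by \eqref{eq:path}. This proves \eqref{eq:delta} with $N=N_0A^2(1+A)^2/(b\lmin)^2$.
\end{proof}

\subsection{Comparing the Constants}\label{sec:constants}

This subsection relates our constants to those of PPN. The proofs above do not use it.

Our $C$ is independent of $p$, $n$, $\beta^*$ and $P$. It is larger than a gradient bound alone would require, since it involves $g''$ and $\sigma$. Some dependence on $\sigma$ is already forced by the role of $v_0$ in PPN. Their Lemma~2 makes $v_0$ a sub-Gaussian constant for the centered score at every $\beta$, which implies
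\[
v_0^2\|Va\|^2\ge\operatorname{Var}\big((e_1-h_\beta(X_1))\,\partial_ah_\beta(X_1)\big)
\ge\operatorname{Var}\big(h_\beta(X_1)\,\partial_ah_\beta(X_1)\big).
\]
The continuous function $h_\beta\partial_ah_\beta=\partial_a(h_\beta^2)/2$ vanishes at $0$, and for some $\beta$ and $a$ it is not identically zero. The right side is then a positive multiple of $\sigma^{-4}$. Meanwhile $\|Va\|^2$ is a multiple of $\sigma^{-2}$, and $\sigma^2\lmin$ does not depend on $\sigma$. So their lemma requires $C$ to grow at least like $1/\sigma$ as $\sigma\to0$, which is the rate at which ours grows.

PPN set $\rho(u)=3v_0C_1u/(Cp\ln p)$, where $C_1$ is a constant with $\|\nabla f_\beta-\nabla f_{\beta^*}\|\le C_1u$ on $\Theta(u)$. By Lemma~\ref{lem:bv}, $C_1=2\sigma(A^2+B)/\sqrt{\lmin}$ qualifies, and it yields our $\rho(u)$.

Their $\delta(u)$ must satisfy $|2\K(\beta)-r^2|\le\delta(u)r^2$ on $\Theta(u)$, where $r=\|V(\beta-\beta^*)\|$. The bounds \eqref{eq:taylor} hold for any such $\beta$ in place of $\hat\beta$. In the relevant range $\rho(u)<1$, they give
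\[
|2\K(\beta)-r^2|=|P(h^2-l^2)|\le\frac{\eta r}{2}\Big(2r+\frac{\eta r}{2}\Big)\le\rho(u)r^2 .
\]
Thus $\delta(u)=\rho(u)$ qualifies as well.

\end{document}
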